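\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Am}{\mathcal{A}}

\title{\LARGE \bf Event-Triggered Extremum Seeking\\ Without a Small-Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient extremum seeking with an event generator on the unfiltered demodulated signal is known to be locally practically stable for quadratic maps, under a small-gain condition and with an error bound that grows with the triggering thresholds. We remove these restrictions by making the relative threshold symmetric in the current and the held samples. The hold then becomes an order-preserving operator, and the two halves of each dither period can be compared along the exact solution. For every relative threshold we prove semi-global exponential practical stability, for a class of maps that need not be convex. The residual radius contains neither threshold, and for quadratic maps it is inversely proportional to the dither frequency. We also find the exact range of admissible offsets. An infinite relative threshold gives global convergence, with at most four events per period for positive maps. The semi-global result extends to strongly convex multivariable maps. For the original, asymmetric rule we enlarge the certified region of attraction and prove that its error bound cannot be made to vanish by a faster dither.
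\end{abstract}

\section{INTRODUCTION}

Extremum seeking (ES) locates the optimum of an unknown map by adding a sinusoid to its input and correlating the response with that sinusoid \cite{KW,AK}. For continuously updated loops, non-local stability is well understood \cite{TNM,MMN}, and explicit bounds on the dither frequency are available \cite{ZF,PZFW}.

Event-triggered control saves communication by transmitting a signal only when it has changed enough \cite{Tab,HJT}. It was brought to ES in \cite{ROHDK} and developed in \cite{ROKT,ROKA,Luo}, through a local analysis of an average model. Abdelgalil and Poveda \cite{AP} obtain semi-global practical stability for strongly convex maps with another architecture, which low-pass filters the demodulated signal before sampling it. Their residual set depends on the threshold.

The closest work is that of Rodrigues, Oliveira, Krsti\'c and Jiang, for scalar \cite{Src} and multivariable \cite{Multi} quadratic maps. They trigger on the demodulated signal itself, with a relative threshold $\sigma$ and an offset $\varepsilon$, and apply the small-gain method of \cite{LJ} to the exact loop. For dither amplitude $a$ and frequency $\omega$, \cite[Thm.~1]{Src} bounds the final estimation error by $\mathcal{O}(\sigma+\varepsilon+1/\omega)$. Its hypotheses force $\sigma\leq1/9216$ and an initial error of at most $a/768$. For a nonnegative cost they also force more than $8000$ events per dither period (Remark~\ref{rmk:compare}).

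Much of this cost comes from treating the sampling error as a worst-case disturbance. We keep the loop of \cite{Src} and change one term of the triggering rule, so that sampling preserves the sign of the net displacement over a period. The contributions are:
\begin{itemize}
\item semi-global exponential practical stability for every $\sigma\in[0,\infty]$ and for non-quadratic maps, with a residual radius free of $\sigma$ and $\varepsilon$, and a sharp condition on $\varepsilon$ (Theorem~\ref{thm:main}(a),(b));
\item global convergence at a fixed frequency for $\sigma=\infty$, with at most four events per period when the output does not vanish (Theorem~\ref{thm:main}(c));
\item a multivariable extension that uses one scalar event generator (Theorem~\ref{thm:multi});
\item for the unmodified rule, a stronger form of \cite[Thm.~1]{Src}, and a proof that a threshold-free estimate is false (Theorem~\ref{thm:old}).
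\end{itemize}

Several ingredients are classical. The modified rule is a level-crossing sampler \cite{KB} on a logarithmic grid, and hysteretic logarithmic quantizers were tied to event triggers in \cite{TC}. Order preservation is a standard property of relay hysteresis \cite{Vis}, and the smoothing of a discontinuity by a dither is studied in \cite{ZS}. What we add is the comparison of the two half-periods in closed loop and the descent estimate that follows from it.

\textit{Notation:} $\|\cdot\|$ is the Euclidean or induced norm, $|E|$ is the Lebesgue measure of a set $E$, and $\infty\cdot0:=0$.

\section{PROBLEM STATEMENT}

The output $y(t)=Q(\theta(t))$ of an unknown map $Q:\R\to\R$ is to be minimized. Maximization reduces to this case by changing the signs of $Q$ and of the gain.

\begin{assumption}\label{ass:map}
$Q$ is of class $C^{3}$, and there is $\theta^{\ast}$ with $Q''(\theta^{\ast})>0$ and $Q'(\theta)(\theta-\theta^{\ast})>0$ for all $\theta\neq\theta^{\ast}$.
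\end{assumption}

Write $Q^{\ast}:=Q(\theta^{\ast})$. Given any radius $R>0$ of initial errors and a dither amplitude $a>0$, set
\begin{align}
h&:=\inf_{0<|x|\leq R}Q'(\theta^{\ast}+x)/x>0, \label{eq:h}\\
L_{q}&:=\max_{|x|\leq R+2a}|Q^{(q)}(\theta^{\ast}+x)|,\quad q=0,1,2,3. \nonumber
\end{align}
The map treated in \cite{Src} is
\begin{align}
Q(\theta)=Q^{\ast}+\tfrac{h}{2}(\theta-\theta^{\ast})^{2}, \label{eq:quad}
\end{align}
for which $L_{2}=h$ and $L_{3}=0$. For this map we use the constants $\lambda:=a^{2}h$ and $\bar{d}:=a(|Q^{\ast}|+\lambda/2)$ of \cite{Src}.

\section{EVENT-TRIGGERED EXTREMUM SEEKING}

\subsection{Probing, Demodulation and Hold}

Let $S(t):=a\sin(\omega t)$, $T:=2\pi/\omega$ and $k>0$. With event times $0=t_{0}<t_{1}<\cdots$, the loop of \cite{Src} is
\begin{align}
\theta&=\hat{\theta}+S,\qquad \hat{G}=S\,Q(\theta),\qquad \dot{\hat{\theta}}=-k\,g, \label{eq:loop}\\
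g(t)&=\hat{G}(t_{i}),\qquad t\in[t_{i},t_{i+1}). \nonumber
\end{align}
Let $\tilde{\theta}:=\hat{\theta}-\theta^{\ast}$ and $e(t):=\hat{G}(t_{i})-\hat{G}(t)$. When $\hat{\theta}$ rests at $x$, the amplitude of $\hat{G}$ is $\Am(x):=\max_{|s|\leq a}|sQ(x+s)|$. This function is continuous and positive, so
\begin{align}
\varepsilon^{\ast}:=\min_{|x-\theta^{\ast}|\leq R}\Am(x)>0. \label{eq:epsstar}
\end{align}
For (\ref{eq:quad}) with $Q^{\ast}\geq0$ one finds $\varepsilon^{\ast}=\bar{d}$. Whenever $Q''\geq h$ on $\R$,
\begin{align}
\Am(x)\geq\max\{aQ^{\ast},\,ha^{3}/8\}. \label{eq:Alow}
\end{align}
The first bound is immediate. For the second, $\varphi(s):=Q(x+s)+Q(x-s)$ satisfies $\frac34ha^{2}\leq\varphi(a)-\varphi(a/2)\leq6\Am(x)/a$.

\subsection{Symmetric Triggering Rule}

In \cite{Src}, $t_{i+1}$ is the infimum of the times $t>t_{i}$ at which
\begin{align}
|e(t)|>\sigma|\hat{G}(t)|+\varepsilon. \label{eq:old}
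\end{align}

\begin{definition}[Symmetric event generator]
For $\sigma\in[0,\infty]$ and $\varepsilon>0$, $t_{i+1}$ is the infimum of the times $t>t_{i}$ at which
\begin{align}
|e(t)|\geq\sigma\min\{|\hat{G}(t)|,|\hat{G}(t_{i})|\}+\varepsilon. \label{eq:new}
\end{align}
\end{definition}

The two rules are static and use the same data. For finite $\sigma$, both enforce
\begin{align}
|e|\leq\sigma|\hat{G}|+\varepsilon. \label{eq:ebound}
\end{align}
Zeno behavior is excluded as in \cite{Src}. As long as $\theta$ has remained in a set where $|Q|\leq L_{0}$ and $|Q'|\leq L_{1}$, we have $|g|\leq aL_{0}$. Hence $\hat{\theta}$ varies by at most
\begin{align}
\eta:=kaL_{0}T=2\pi kaL_{0}/\omega \label{eq:eta}
\end{align}
during a period. Since $\hat{G}$ must change by at least $\varepsilon$ between events, bounding its derivative gives
\begin{align}
t_{i+1}-t_{i}\geq\tau^{\ast}:=\frac{\varepsilon}{a\omega L_{0}+a^{2}L_{1}(\omega+kL_{0})}. \label{eq:tau}
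\end{align}
In particular, under either rule, bounded solutions are defined for all $t\geq0$.

\subsection{Structure of the Held Signal}

Define the \emph{levels}
\begin{align}
l_{0}:=0,\quad l_{j+1}:=(1+\sigma)l_{j}+\varepsilon,\quad l_{-j}:=-l_{j}\quad(j\geq0). \label{eq:levels}
\end{align}
For $\sigma=\infty$ the only levels are $0$ and $\pm\varepsilon$. For a Lipschitz function $f$ with $f(0)=0$, let $\Hy f(\phi)$ be the last level taken by $f$ on $[0,\phi]$. This is a right-continuous step function.

\begin{lemma}\label{lem:order}
The following statements hold.
\begin{enumerate}
\item[(i)] (Fixed grid) Under (\ref{eq:new}), $g=\Hy\hat{G}$. In particular, $g=0$ at every multiple of $T/2$.
\item[(ii)] (Oddness and consistency) $\Hy(-f)=-\Hy f$. If $l$ is a level and $f(\phi)\geq l$, then $\Hy f(\phi)\geq l$, and likewise for $\leq$.
\item[(iii)] (Order preservation) If $f_{1}\geq f_{2}$ on $[\alpha,\beta]$ and $\Hy f_{1}(\alpha)\geq\Hy f_{2}(\alpha)$, then $\Hy f_{1}\geq\Hy f_{2}$ on $[\alpha,\beta]$.
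\end{enumerate}
\end{lemma}

\textit{Proof:} (i) We have $\hat{G}(0)=l_{0}$. If $\hat{G}(t_{i})$ is a level, then (\ref{eq:new}) fails while $\hat{G}(t)$ is strictly between the adjacent levels, and holds with equality at these levels. Also, $\hat{G}$ vanishes with $S$. (ii) Use the symmetry of the levels and the intermediate value theorem. (iii) At a first instant where the order fails, one of the held signals jumps. If it is $\Hy f_{2}$, then $\Hy f_{2}=f_{2}\leq f_{1}$ there. If it is $\Hy f_{1}$, then $\Hy f_{1}=f_{1}\geq f_{2}$ there. In both cases (ii) gives $\Hy f_{1}\geq\Hy f_{2}$, a contradiction. \hfill$\blacksquare$

\section{MAIN RESULTS}

The results are stated in terms of $\eta$ and the constants
\begin{align}
\omega_{0}&:=2\pi k\max\left\{4L_{0},\ \frac{aL_{0}^{2}}{\varepsilon},\ 10a(L_{1}+aL_{2})\right\}, \label{eq:omega0}\\
\rho&:=10(L_{3}a^{2}+L_{2}\eta), \nonumber\\
b&:=\min\left\{2+\sigma,\frac{aL_{0}}{\varepsilon}\right\},\quad \gamma:=\frac{ka^{2}}{440\,b^{3}},\quad m:=\gamma h. \nonumber
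\end{align}
If $\omega>\omega_{0}$, then
\begin{align}
\eta\leq\frac a4,\qquad \eta L_{0}<\varepsilon,\qquad kaT(L_{1}+aL_{2})\leq\frac1{10}. \label{eq:freq}
\end{align}

\subsection{Descent Over One Period}

The next lemma replaces the input-to-state estimate of \cite{Src}. It does not use Assumption~\ref{ass:map}.

\begin{lemma}[One-period descent]\label{lem:descent}
Consider (\ref{eq:loop}), (\ref{eq:new}) with $\sigma\in[0,\infty]$ and $\omega>\omega_{0}$. Let $\bar{t}$ be a multiple of $T$, $x_{0}:=\hat{\theta}(\bar{t})$ and $p:=Q'(x_{0})$. Suppose that $|Q^{(q)}|\leq L_{q}$ on $[x_{0}-2a,x_{0}+2a]$ for $q=0,\dots,3$. Then the solution exists on $[\bar{t},\bar{t}+T]$, where $\hat{\theta}$ varies by at most $\eta$. If also $\Am(x_{0})\geq\varepsilon$ and $|p|\geq\rho>0$, then
\begin{align}
\sgn(p)\big(x_{0}-\hat{\theta}(\bar{t}+T)\big)\geq\gamma T|p|. \label{eq:descent}
\end{align}
\end{lemma}

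\textit{Proof:} Since $g(\bar{t})=0$, the bounds (\ref{eq:eta}) and (\ref{eq:tau}) apply from $\bar{t}$ on, while $|\hat{\theta}-x_{0}|\leq a$. As $\eta\leq a/4$, the first claim follows.

Let $x(\phi)$ and $G(\phi)$ be the values of $\hat{\theta}$ and $\hat{G}$ at time $\bar{t}+\phi/\omega$. Put $s:=a\sin\phi$ and $A:=\max_{[0,2\pi]}|G|\leq aL_{0}$. Then
\begin{align}
A\geq\varepsilon,\qquad |x'|\leq kA/\omega,\qquad |x-x_{0}|\leq kAT\leq\eta. \label{eq:x}
\end{align}
Indeed, $|g|\leq A$, and if $A<\varepsilon$ no event would occur, giving $x\equiv x_{0}$ and $A=\Am(x_{0})\geq\varepsilon$.

For $\phi\in[0,\pi]$ define
\begin{align}
\theta_{+}:=x(\phi)+s,\quad \theta_{-}:=x(\phi+\pi)-s,\quad f_{\pm}:=sQ(\theta_{\pm}). \nonumber
\end{align}
Thus $G(\phi)=f_{+}(\phi)$ and $G(\phi+\pi)=-f_{-}(\phi)$. Lemma~\ref{lem:order}(i),(ii) gives the exact identity
\begin{align}
x_{0}-x(2\pi)=\frac{k}{\omega}\int_{0}^{\pi}W\,d\phi,\qquad W:=\Hy f_{+}-\Hy f_{-}. \label{eq:W}
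\end{align}
In bounding this integral we use nothing about the dynamics except (\ref{eq:x}). Replacing $Q$ by $-Q$, with the path $x(\cdot)$ fixed, reverses the signs of $p$ and $W$. We may therefore assume $p>0$.

\textit{Step 1 (Gap between the half-periods).} The difference $\ell:=\theta_{+}-\theta_{-}$ satisfies $|\ell-2s|\leq\eta/2$, and the midpoint of $\theta_{\pm}$ is within $\eta$ of $x_{0}$. By the midpoint rule, $Q(\theta_{+})-Q(\theta_{-})=\ell\tilde{p}$ with
\begin{align}
|\tilde{p}-p|\leq L_{2}\eta+L_{3}\ell^{2}/24\leq\rho/10\leq p/10. \nonumber
\end{align}
Consequently,
\begin{align}
f_{+}-f_{-}\geq1.35\,ps^{2}\quad\text{whenever } s\geq\eta. \label{eq:gap}
\end{align}
By (\ref{eq:freq}), this covers every phase at which $|f_{+}|\geq\varepsilon$ or $|f_{-}|\geq\varepsilon$. At $\phi=\pi/2$ we have $\ell\geq15a/8$, so $2A\geq0.9\cdot\frac{15}{8}a^{2}p$ and
\begin{align}
a^{2}p\leq1.2A,\qquad L_{3}a^{4}\leq a^{2}p/10\leq0.12A. \label{eq:pA}
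\end{align}

\textit{Step 2 (Slope of the signal).} Let $P(s)$ be the second-order Taylor polynomial of $Q(x_{0}+s)$ and let $G_{0}(\phi):=sP(s)$. Almost everywhere,
\begin{align}
G'=s'\big[Q(x+s)+sQ'(x+s)\big]+sQ'(x+s)x'. \nonumber
\end{align}
Taylor's theorem with (\ref{eq:freq}), (\ref{eq:x}) and (\ref{eq:pA}) yields
\begin{align}
|G-G_{0}|&\leq kaTL_{1}A+\tfrac16L_{3}a^{4}\leq0.12A, \nonumber\\
|G'-G_{0}'|&\leq(1+\tfrac1{2\pi})kaT(L_{1}+aL_{2})A+\tfrac23L_{3}a^{4} \nonumber\\
&\leq0.2A. \nonumber
\end{align}
Bernstein's inequality \cite{Zyg} states that $\max|F'|\leq n\max|F|$ for a trigonometric polynomial $F$ of degree at most $n$. Applied to $G_{0}$ with $n=3$, it gives $|G'|\leq3(1.12A)+0.2A\leq4A$. Hence $f_{\pm}$ are $4A$-Lipschitz. They vanish at $0$ and $\pi$.

\textit{Step 3 ($W\geq0$).} Let $\alpha:=\arcsin(\eta/a)$ and $\beta:=\pi-\alpha$. Outside $(\alpha,\beta)$ we have $|f_{\pm}|\leq\eta L_{0}<\varepsilon$. Both held signals therefore vanish on $[0,\alpha]$. By (\ref{eq:gap}) and Lemma~\ref{lem:order}(iii), $W\geq0$ on $[0,\beta]$.

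On $[\beta,\pi]$ the held values lie in $\{0,\pm\varepsilon\}$ and can jump only to $0$. So $W$ can become negative before $\pi$ in only two ways. We exclude both, using that $Q'\geq p-2L_{2}\eta>0$ on $[x_{0}-2\eta,x_{0}+2\eta]$, an interval that contains $\theta_{\pm}(\phi)$ for $\phi\geq\beta$.

In the first, both held values equal $\varepsilon$ at $\beta$, and $Q(\theta_{+}(\phi))=0$ for some $\phi\in(\beta,\pi)$. But
\begin{align}
\theta_{-}(\beta)=x(\beta+\pi)-\eta\leq x(\phi)\leq\theta_{+}(\phi). \nonumber
\end{align}
Thus $f_{-}(\beta)\leq0$, which contradicts $\Hy f_{-}(\beta)=\varepsilon$.

In the second, both equal $-\varepsilon$ at $\beta$, and $Q(\theta_{-}(\phi))=0$ for some $\phi\in(\beta,\pi)$. Now $\theta_{+}(\beta)=x(\beta)+\eta\geq\theta_{-}(\phi)$. Thus $f_{+}(\beta)\geq0$, which contradicts $\Hy f_{+}(\beta)=-\varepsilon$.

\textit{Step 4 (Contribution of one level).} By (\ref{eq:gap}) and $A\geq\varepsilon$, either $\max f_{+}=A$ or $\min f_{-}=-A$. Passing from $(f_{+},f_{-})$ to $(-f_{-},-f_{+})$ preserves $W$, (\ref{eq:gap}) and the conclusions of Step~2, so assume $\max f_{+}=A$.

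Let $J\geq1$ be the largest index with $l_{J}\leq A$ and $l_{J-1}\leq0.9A$. For $1\leq j\leq J$ let $E_{j}:=\{\phi:\Hy f_{+}\geq l_{j}>\Hy f_{-}\}$. We claim that
\begin{align}
|E_{j}|\geq\frac{a^{2}p\,l_{j}^{2}}{50A^{3}}. \label{eq:Ej}
\end{align}
Suppose that $f_{-}$ reaches $l_{j}$, for the first time at $\tau$. By Step~2, $\tau$ is at distance at least $l_{j}/(4A)$ from $0$ and $\pi$, so $\sin\tau\geq0.98\,l_{j}/(4A)$. Then (\ref{eq:gap}) gives
\begin{align}
d:=f_{+}(\tau)-l_{j}\geq0.08\,a^{2}p\,l_{j}^{2}/A^{2}. \nonumber
\end{align}
The interval $[\tau-d/(4A),\tau)$ lies in $[0,\pi]$ because $f_{+}(0)=0$. On it, $f_{+}\geq l_{j}$, while $f_{-}$ has not yet reached $l_{j}$. It is thus contained in $E_{j}$, which proves (\ref{eq:Ej}).

Suppose instead that $f_{-}$ never reaches $l_{j}$. After the maximum of $f_{+}$, we have $\Hy f_{+}\geq l_{j}$ until $f_{+}$ has fallen to $l_{j-1}\leq0.9A$. Hence $|E_{j}|\geq1/40$. By (\ref{eq:pA}), the right-hand side of (\ref{eq:Ej}) is at most $0.024$.

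\textit{Step 5 (Summation).} Let $\Delta_{j}:=l_{j}-l_{j-1}$ and $\Sigma:=\sum_{j=1}^{J}\Delta_{j}l_{j}^{2}$. The first term gives $\Sigma\geq\varepsilon^{3}\geq(\varepsilon A/(aL_{0}))^{3}$.

For finite $\sigma$, put $c:=2+\sigma$. For $j\geq1$ we have $\Delta_{j+1}=(c-1)\Delta_{j}$ and $l_{j+1}\leq cl_{j}$, so
\begin{align}
l_{j+1}^{3}-l_{j}^{3}\leq(c-1)(c^{2}+c+1)\Delta_{j}l_{j}^{2}\leq c^{3}\Delta_{j}l_{j}^{2}. \nonumber
\end{align}
Summing over $2\leq j\leq J$ and adding $l_{2}^{3}=c^{3}\Delta_{1}l_{1}^{2}$ gives $c^{3}\Sigma\geq l_{J+1}^{3}$. The maximality of $J$ implies $l_{J+1}>0.9A$.

In all cases, then, $\Sigma\geq(0.9A/b)^{3}$. By Step~3 and (\ref{eq:Ej}),
\begin{align}
\int_{0}^{\pi}W\,d\phi\geq\sum_{j=1}^{J}\Delta_{j}|E_{j}|\geq\frac{a^{2}p}{70\,b^{3}}. \nonumber
\end{align}
Since $140\pi<440$, (\ref{eq:W}) yields (\ref{eq:descent}). \hfill$\blacksquare$

\subsection{Stability for Every Relative Threshold}

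\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:map} hold and consider (\ref{eq:loop}), (\ref{eq:new}) with any $R,a,k>0$ and any $\sigma\in[0,\infty]$.
\begin{enumerate}
\item[(a)] (Semi-global stability) Let $0<\varepsilon\leq\varepsilon^{\ast}$, $\omega>\omega_{0}$ and
\begin{align}
\bar{r}:=\frac{10L_{3}a^{2}}{h}+\Big(\frac{10L_{2}}{h}+2\Big)\frac{2\pi kaL_{0}}{\omega}\leq R. \label{eq:rbar}
\end{align}
If $|\tilde{\theta}(0)|\leq R$, the solution exists for all $t\geq0$, its inter-event times obey (\ref{eq:tau}), and
\begin{align}
|\tilde{\theta}(t)|&\leq e^{-mt}|\tilde{\theta}(0)|+\bar{r}, \label{eq:main}\\
|\theta(t)-\theta^{\ast}|&\leq e^{-mt}|\tilde{\theta}(0)|+a+\bar{r}, \nonumber\\
|y(t)-Q^{\ast}|&\leq L_{2}e^{-2mt}\tilde{\theta}^{2}(0)+L_{2}(a+\bar{r})^{2}. \nonumber
\end{align}
\item[(b)] (Sharpness) If $\varepsilon>\varepsilon^{\ast}$, there is an initial condition with $0<|\tilde{\theta}(0)|\leq R$ from which $\hat{\theta}$ is constant for all $k$ and $\omega$.
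\item[(c)] (Global convergence) In (a), let $\sigma=\infty$. Then at most four events occur in any period $(jT,(j+1)T]$ on which $y$ has no zero. Suppose also that $R\geq2a$ and that $aQ(\theta)\geq\varepsilon$ whenever $|\theta-\theta^{\ast}|\geq R-2a$. Then every solution satisfies $|\tilde{\theta}(jT)|\leq R$ for some $j$, bounded on bounded sets of initial conditions, and (a) applies from time $jT$ on.
\end{enumerate}
\end{theorem}

For the quadratic map (\ref{eq:quad}),
\begin{align}
\bar{r}=24\pi kaL_{0}/\omega. \nonumber
\end{align}
Then (\ref{eq:rbar}) is only a lower bound on $\omega$, and the additional hypotheses of (c) hold for large $R$. For a general map, (\ref{eq:rbar}) is met by choosing $a$ with $10L_{3}a^{2}<hR$ and then $\omega$ large.

\textit{Proof:} \textit{A. Semi-global stability.} Let $x_{j}:=\tilde{\theta}(jT)$ and suppose $|x_{j}|\leq R$. The derivative bounds of Lemma~\ref{lem:descent} hold, and $\Am(\hat{\theta}(jT))\geq\varepsilon^{\ast}\geq\varepsilon$.

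If $|x_{j}|<\rho/h$, then $|x_{j+1}|\leq\rho/h+\eta=\bar{r}-\eta$. Otherwise (\ref{eq:h}) shows that $p=Q'(\hat{\theta}(jT))$ has the sign of $x_{j}$ and $|p|\geq h|x_{j}|\geq\rho$. By (\ref{eq:descent}), the estimate moves toward $\theta^{\ast}$ by at least $mT|x_{j}|$. It does not overshoot, because $L_{2}\geq h$ gives $\eta\leq\rho/h$. In both cases,
\begin{align}
|x_{j+1}|\leq\max\{e^{-mT}|x_{j}|,\ \bar{r}-\eta\}\leq R. \nonumber
\end{align}
By induction the solution exists for all time, $|\theta-\theta^{\ast}|\leq R+2a$, and (\ref{eq:tau}) holds. On $[jT,(j+1)T]$ we have $|\tilde{\theta}(t)|\leq|x_{j+1}|+\eta$, which gives (\ref{eq:main}). The other two bounds follow from $|S|\leq a$ and $|y-Q^{\ast}|\leq\frac{L_{2}}{2}(\theta-\theta^{\ast})^{2}$.

\textit{B. Sharpness.} By continuity, $\Am(x)<\varepsilon$ for some $x$ with $0<|x-\theta^{\ast}|\leq R$. From $\hat{\theta}(0)=x$ no event occurs, so $g\equiv0$.

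\textit{C. Global convergence.} If $y$ has no zero, $\hat{G}$ has constant sign on each open half-period. The held value leaves $0$ at most once there, and returns to $0$ at the end of the half-period. This proves the count.

Consider now a period that starts at $\hat{\theta}=z_{0}$ with $R<|z_{0}-\theta^{\ast}|\leq R'$. Since $|g|\leq\varepsilon\leq aL_{0}$, the estimate moves by at most $\eta\leq a/4$. Within distance $5a/4$ of $z_{0}$ we have $\varepsilon/a\leq Q\leq c_{1}$ and $\varsigma Q'\geq c_{2}$, where $\varsigma:=\sgn(z_{0}-\theta^{\ast})$. The constants $c_{i}>0$ depend on $R'$ but not on $z_{0}$.

The estimate rests until $F_{+}:=sQ(z_{0}+s)$ first equals $\varepsilon$, at a phase $\phi_{+}\leq\pi/2$. It then decreases at speed $k\varepsilon$ until phase $\pi$, reaching some $z_{1}<z_{0}$. In the second half-period it rests until $F_{-}:=sQ(z_{1}-s)$ first equals $\varepsilon$, after a phase $\phi_{-}\leq\pi/2$, and then increases at speed $k\varepsilon$. Its final value is
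\begin{align}
z_{2}=z_{0}-\frac{k\varepsilon}{\omega}(\phi_{-}-\phi_{+}). \label{eq:pwm}
\end{align}
Because $z_{1}<z_{0}$, we have $\varsigma(F_{+}-F_{-})\geq2c_{2}s^{2}$. When the larger of $F_{\pm}$ first reaches $\varepsilon$, we have $s\geq\varepsilon/c_{1}$, so the other is below $\varepsilon$ by at least $2c_{2}(\varepsilon/c_{1})^{2}$. Both are Lipschitz in $\phi$, uniformly in $z_{0}$. Hence $\varsigma(\phi_{-}-\phi_{+})\geq c_{3}>0$. Each such period reduces $|\tilde{\theta}|$ by at least $k\varepsilon c_{3}/\omega$, and the claim follows. \hfill$\blacksquare$

\subsection{Multivariable Maps}

For $Q:\R^{n}\to\R$ we probe one coordinate at a time:
\begin{align}
\theta=\hat{\theta}+S\,\mathbf{v}(t),\qquad \hat{G}=S\,Q(\theta),\qquad \dot{\hat{\theta}}=-kg\,\mathbf{v}(t). \label{eq:loopn}
\end{align}
Here $\mathbf{v}(t)$ runs cyclically through the coordinate unit vectors and stays at each for a block of $N\geq1$ periods. The scalar $g$ is generated by (\ref{eq:new}). Both $S$ and $g$ vanish when $\mathbf{v}$ switches, so switching causes no jump and no extra event.

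\begin{theorem}\label{thm:multi}
Let $Q\in C^{3}$ satisfy $\nabla^{2}Q\succeq hI$ with $h>0$, and let $V:=Q-Q^{\ast}$ and $V_{0}>0$. Let $L_{q}$ bound the norm of the $q$th derivative of $Q$ within distance $2a$ of $K:=\{V\leq2V_{0}\}$. Define
\begin{align}
\mu:=\frac{(1-e^{-mNT})h^{2}}{10nL_{2}^{2}},\qquad \bar{w}:=\frac{\rho^{2}}{h}. \nonumber
\end{align}
Suppose that $\sigma\in[0,\infty]$, $0<\varepsilon\leq\max\{aQ^{\ast},ha^{3}/8\}$, $\omega>\omega_{0}$ and $2n\bar{w}\leq\mu V_{0}$. If $V(\hat{\theta}(0))\leq V_{0}$, the solution of (\ref{eq:loopn}), (\ref{eq:new}) exists for all $t\geq0$, obeys (\ref{eq:tau}), and satisfies
\begin{align}
\|\tilde{\theta}(t)\|\leq{}&(1-\mu)^{\frac12\lfloor t/(nNT)\rfloor}\sqrt{2V(\hat{\theta}(0))/h} \nonumber\\
&+\frac{\rho}{h}\sqrt{\frac{6n}{\mu}}+\eta. \label{eq:multi}
\end{align}
\end{theorem}

If $NT\geq1/m$, the residual in (\ref{eq:multi}) is at most $10nL_{2}\rho/h^{2}+\eta$, which contains neither threshold. For quadratic maps it is $\mathcal{O}(1/\omega)$ whenever $NT$ is bounded away from zero.

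\textit{Proof:} \textit{Step 1 (One block).} Consider a period that starts in $K$. Let $p$ be the derivative of $Q$ along the active line, and $w$ the excess of $Q$ over its minimum on that line. Strong convexity gives $p^{2}\geq2hw$. By (\ref{eq:Alow}), Lemma~\ref{lem:descent} applies to the restriction of $Q$ to the line.

If $|p|\geq\rho$, the step is downhill, with length between $\gamma T|p|$ and $\eta\leq|p|/(10L_{2})$. It lowers $Q$ by at least $\gamma Tp^{2}/2\geq mTw$. If $|p|<\rho$, the new derivative is at most $1.1\rho$ in modulus, so the new excess is at most $\bar{w}$. In both cases the new excess is at most $\max\{e^{-mT}w,\bar{w}\}$.

Within a block, therefore, $V(\hat{\theta}(jT))$ never exceeds its starting value by more than $\bar{w}$. If a cycle of $n$ blocks starts with $V\leq V_{0}$, all its samples satisfy $V\leq V_{0}+n\bar{w}\leq2V_{0}$, by induction, and so lie in $K$.

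\textit{Step 2 (One cycle).} Let block $i$ lead from $z_{i-1}$ to $z_{i}$, with initial excess $w_{i}$. Put $c:=1-e^{-mNT}$ and $Z:=\sum_{i=1}^{n}(w_{i}+\bar{w})$. Block $i$ lowers $V$ by at least $cw_{i}-\bar{w}$, so
\begin{align}
V(z_{n})\leq V(z_{0})-cZ+2n\bar{w}. \nonumber
\end{align}
We bound $Z$ from below as is usual for cyclic coordinate descent \cite{BT}. The segment from $z_{i-1}$ to the line minimizer lies in $K$, so $|\partial_{i}Q(z_{i-1})|^{2}\leq2L_{2}w_{i}$. Both $z_{i-1}$ and $z_{i}$ are within $\sqrt{2(w_{i}+\bar{w})/h}$ of that minimizer. The displacements are orthogonal, so $\|z_{i-1}-z_{0}\|^{2}\leq8Z/h$. Hence
\begin{align}
2hV(z_{0})\leq\|\nabla Q(z_{0})\|^{2}&\leq4L_{2}Z+16nL_{2}^{2}Z/h \nonumber\\
&\leq20nL_{2}^{2}Z/h. \nonumber
\end{align}
It follows that $V(z_{n})\leq(1-\mu)V(z_{0})+2n\bar{w}\leq V_{0}$. Iterating and using Step~1,
\begin{align}
V(\hat{\theta}(jT))\leq(1-\mu)^{\lfloor j/(nN)\rfloor}V(\hat{\theta}(0))+3n\bar{w}/\mu. \nonumber
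\end{align}
Finally, $\|\tilde{\theta}\|^{2}\leq2V(\hat{\theta})/h$, and $\hat{\theta}$ moves by at most $\eta$ in a period. This proves (\ref{eq:multi}). The derivation of (\ref{eq:tau}) is unchanged. \hfill$\blacksquare$

\subsection{The Asymmetric Rule}

We return to the scalar map (\ref{eq:quad}). Under the original rule the region of attraction can also be made large, but (\ref{eq:main}) fails, even for arbitrarily small thresholds.

\begin{theorem}\label{thm:old}
Consider (\ref{eq:quad}), (\ref{eq:loop}) with finite $\sigma$, and let $\delta:=\sigma\bar{d}+\varepsilon$.
\begin{enumerate}
\item[(a)] Use either (\ref{eq:old}) or (\ref{eq:new}). Suppose that $\kappa_{1}:=2\sigma R/(\pi a)<1$, $\eta\leq a/4$ and
\begin{align}
r_{1}:=\frac{2\,[\delta+(1+\sigma)aL_{1}\eta]}{(1-\kappa_{1})\lambda}\leq R. \nonumber
\end{align}
If $|\tilde{\theta}(0)|\leq R$, then (\ref{eq:tau}) holds and, with $m_{1}:=(1-\kappa_{1})k\lambda/2$,
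\begin{align}
|\tilde{\theta}(t)|\leq e^{-m_{1}t}|\tilde{\theta}(0)|+r_{1}+\eta,\qquad t\geq0. \nonumber
\end{align}
\item[(b)] Use (\ref{eq:old}). Let $Q^{\ast}\geq0$, let $M\geq1$ be an integer, and set $u:=1/(100M)$ and $\varepsilon:=\bar{d}/(M+u)$. There are $\sigma_{0},r_{0}>0$ such that, for all $\sigma\in(0,\sigma_{0})$ and all $k,\omega>0$, the solution with $\tilde{\theta}(0)=0$ leaves $[-r_{0},r_{0}]$.
\end{enumerate}
\end{theorem}

\textit{Proof:} \textit{A. Upper bound.} Let $x_{j}:=\tilde{\theta}(jT)$, and assume inductively that $|x_{i}|\leq R$ for $i\leq j$. On the next period, $\hat{G}$ differs by at most $aL_{1}\eta$ from $G_{0}:=S\,Q(\theta^{\ast}+x_{j}+S)$. The mean of $G_{0}$ is $\lambda x_{j}/2$. The means of $|S|$ and $S|S|$ are $2a/\pi$ and $0$, so the mean of $|G_{0}|$ is at most $\bar{d}+ahx_{j}^{2}/\pi$. From (\ref{eq:ebound}),
\begin{align}
&\big|x_{j+1}-(1-\tfrac12k\lambda T)x_{j}\big| \nonumber\\
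&\qquad\leq kT\big[\tfrac12\kappa_{1}\lambda|x_{j}|+\delta+(1+\sigma)aL_{1}\eta\big]. \nonumber
\end{align}
Since $2L_{0}\geq\frac h2(R+2a)^{2}\geq2\lambda$, we have $k\lambda T\leq\eta/a\leq1/4$. Thus $|x_{j+1}|\leq(1-m_{1}T)|x_{j}|+m_{1}Tr_{1}\leq R$. Iterate, and use $|\tilde{\theta}(t)|\leq|x_{j+1}|+\eta$ on $[jT,(j+1)T]$.

\textit{B. Lower bound.} Suppose that $|\tilde{\theta}|\leq r_{0}$ throughout, so that the solution exists for all time. With $Q$, $a$ and $M$ fixed, $o(1)$ denotes terms that vanish as $(\sigma_{0},r_{0})\to0$, uniformly in $k$, $\omega$ and $t$. Measure $\hat{G}$ and $g$ in units of $\varepsilon$. Then $\hat{G}(t)=F(\omega t)+o(1)$, where
\begin{align}
F(\phi):=\varepsilon^{-1}a\sin\phi\,\big(Q^{\ast}+\tfrac12\lambda\sin^{2}\phi\big). \nonumber
\end{align}
On $[-\pi/2,\pi/2]$, $F$ increases strictly from $-(M+u)$ to $M+u$. Its inverse $\psi$ is odd, increasing and continuous.

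\textit{Step 1 (The held values drift).} Put $\zeta:=1+\sigma|g|$. Solving (\ref{eq:old}) with equality gives three kinds of event:
\begin{itemize}
\item an outward step, with $\zeta\mapsto\zeta/(1-\sigma)$;
\item an inward step from $|g|\geq1$, with $\zeta\mapsto\zeta/(1+\sigma)$;
\item a step across zero from $|g|<1$, with $\zeta\mapsto(2-\zeta)/(1-\sigma)$.
\end{itemize}
Each step has length $1+\mathcal{O}(\sigma)$, while $\hat{G}-F=o(1)$. The steps therefore reverse direction only once for each extremum of $F$.

Let $v_{j}$ be the first nonnegative held value in period $j$, so $v_{0}=0$. Suppose $v_{j}\in[0,2u]$. There follow $n_{j}$ outward steps, $n_{j}$ inward steps, a crossing, $M-1$ outward steps and $M-1$ inward steps. Here $n_{j}\in\{M-1,M\}$, with $n_{j}=M$ if $v_{j}<u-o(1)$ and $n_{j}=M-1$ if $v_{j}>u+o(1)$. Composing these maps with one more crossing, and writing $z:=1/(1-\sigma^{2})$, gives
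\begin{align}
\sigma v_{j+1}=\frac{1+\sigma}{1-\sigma}\big[1-2z^{M}+(1+\sigma v_{j})z^{M+n_{j}}\big]. \label{eq:v}
\end{align}
The last step is indeed a crossing when the right-hand side is positive.

If $n_{j}=M$, the bracket equals $(z^{M}-1)^{2}+\sigma v_{j}z^{2M}$, so
\begin{align}
\sigma^{3}\leq v_{j+1}-v_{j}=\mathcal{O}(\sigma). \nonumber
\end{align}
If $n_{j}=M-1$, expanding (\ref{eq:v}) gives
\begin{align}
v_{j+1}=v_{j}-(1-2v_{j})\sigma+\mathcal{O}(\sigma^{2}), \nonumber
\end{align}
which is positive because $v_{j}\geq u-o(1)$. Hence $v_{j}$ stays in $[0,2u]$, and $v_{j}=u+o(1)$ for all large $j$.

\textit{Step 2 (The resulting bias).} In these late periods the held values are $u+i+o(1)$ with $|i|\leq M$. For $-M\leq i<M$, the step up to the value near $u+i+1$ occurs at phase $\psi(u+i+1)+o(1)$. It is undone at phase $\pi-\psi(u+i)+o(1)$. The only exception is that the top step may be absent, which lowers $g$. The integral of $g$ over the phases $[-\pi/2,3\pi/2]$ is thus at most $D+o(1)$, where
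\begin{align}
D&:=2\pi(u-M)+\sum_{i=-M}^{M-1}\big[\pi-\psi(u+i)-\psi(u+i+1)\big] \nonumber\\
&\phantom{:}=2\pi u-\xi-2\sum_{|i|<M}\psi(u+i)\ \leq\ 2\pi u-\xi \nonumber
\end{align}
and $\xi:=\pi/2-\psi(M-u)$. The inequality holds because $\psi$ is odd and increasing. Since $F\geq(M+u)\sin^{3}\phi$ on $[0,\pi/2]$,
\begin{align}
M-u\geq(M+u)\cos^{3}\xi\geq(M+u)(1-\tfrac32\xi^{2}). \nonumber
\end{align}
So $\xi^{2}\geq u/M=100u^{2}$ and $D\leq(2\pi-10)u<-3u$. For small $\sigma_{0}$ and $r_{0}$, the estimate $\hat{\theta}$ then increases by at least $k\varepsilon u/\omega$ in every late period. This contradicts $|\tilde{\theta}|\leq r_{0}$. \hfill$\blacksquare$

\subsection{Discussion}

\begin{remark}[The small-gain regime]\label{rmk:compare}
With loop gain $\kappa<1$, the hypotheses of \cite[Thm.~1]{Src} give $R\leq\kappa a/24$, $\delta\leq(1-\kappa)\lambda R/192$ and $|\tilde{\theta}(0)|\leq(1-\kappa)R/8$. As $\kappa(1-\kappa)\leq1/4$ and $\bar{d}\geq ha^{3}/2$,
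\begin{align}
|\tilde{\theta}(0)|\leq\frac{a}{768},\qquad \delta\leq\frac{ha^{3}}{18432},\qquad \sigma\leq\frac1{9216}. \nonumber
\end{align}
If $Q^{\ast}\geq0$, the bound $|\tilde{\theta}|<a/24$ makes $\hat{G}$ sweep $[-0.45ha^{3},0.45ha^{3}]$ in every period. By (\ref{eq:ebound}), each point of this interval is within $\delta$ of a held value. At least $0.45ha^{3}/\delta>8200$ held values per period are therefore needed.
\end{remark}

\begin{remark}[Recovering the earlier theorem]
The same hypotheses include $\omega>212k(a|Q^{\ast}|+\frac5{12}ha^{3})/R$, which gives $\eta\leq0.15R$ and $r_{1}\leq0.63R$. So Theorem~\ref{thm:old}(a) applies, for both rules, whenever \cite[Thm.~1]{Src} does. In that regime it raises the decay rate from at most $k\lambda/16$ to more than $0.49k\lambda$, and lowers the threshold term from at least $144\delta/\lambda$ to less than $2.01\delta/\lambda$. It also admits any $R$ once $\sigma$ and $\varepsilon$ are small and $\omega$ is large. Thus the restriction $R<a/24$ is not forced by working with the exact loop.
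\end{remark}

\begin{remark}[Role of the symmetry]
Under (\ref{eq:old}), a step up and a step down do not cancel. In Theorem~\ref{thm:old}(b) the held values migrate until they are no longer symmetric about zero, and this biases the integrator. Under (\ref{eq:new}) they stay on the grid (\ref{eq:levels}). The generator can then be built from comparators, and each event carries one bit.
\end{remark}

\begin{remark}[Trade-offs]
The rate $m$ is conservative and depends on the thresholds through $b$, although $m\geq ka^{2}h/(440(2+\sigma)^{3})$ for every $\varepsilon$. The frequency $\omega_{0}$ does not depend on $\sigma$, but grows like $1/\varepsilon$ for small offsets. As in \cite{Src}, the number of events per unit time grows with $\omega$. Theorem~\ref{thm:multi} relies on cyclic probing and makes no claim about the simultaneous dithers of \cite{Multi}.
\end{remark}

\section{NUMERICAL EXAMPLE}

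We evaluate the bounds, without simulation, for the example of \cite{Src}: the map (\ref{eq:quad}) with $h=4$, $Q^{\ast}=1$, $a=0.2$ and $k=1$. Here \cite[Thm.~1]{Src} requires $|\tilde{\theta}(0)|<2.7\cdot10^{-4}$, $\varepsilon<1.8\cdot10^{-6}$ and $\omega>2.1\cdot10^{4}$~rad/s.

For $R=1$ we have $L_{0}=4.92$, $L_{1}=5.6$, $\varepsilon^{\ast}=0.216$ and $\bar{r}\leq74.2/\omega$. With $\varepsilon=0.2$, Theorem~\ref{thm:main}(a) holds for every $\sigma$ and all $\omega\geq153$~rad/s. For $\sigma=\infty$, part (c) gives convergence from every initial condition with at most four events per period.

In the latter case the certified rate is only $m\approx3\cdot10^{-6}$~s$^{-1}$, but the exact recursion (\ref{eq:pwm}) is valid everywhere because $aQ\geq\varepsilon$. Linearizing it at $\theta^{\ast}$ in the limit $\omega\to\infty$ gives the rate
\begin{align}
\frac{k\varepsilon hs_{0}^{2}}{\pi(Q^{\ast}+\frac32hs_{0}^{2})\sqrt{a^{2}-s_{0}^{2}}}\approx0.10\ \text{s}^{-1}, \nonumber
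\end{align}
where $s_{0}\approx0.187$ solves $s_{0}Q(\theta^{\ast}+s_{0})=\varepsilon$. The continuously updated loop has mean rate $k\lambda/2=0.08$~s$^{-1}$.

\section{CONCLUSIONS}

With a symmetric relative threshold, event-triggered extremum seeking needs no small-gain condition. It is semi-globally exponentially practically stable for every relative threshold and for every offset up to the value at which the generator can fall silent. Neither parameter enters the residual radius, a property that fails for the asymmetric rule. Sharp convergence rates, measurement noise and simultaneous multivariable probing are left open.

\begin{thebibliography}{99}

\bibitem{KW} M. Krsti\'c and H.-H. Wang, ``Stability of extremum seeking feedback for general nonlinear dynamic systems,'' \emph{Automatica}, vol.~36, pp.~595--601, 2000.

\bibitem{AK} K. B. Ariyur and M. Krsti\'c, \emph{Real-Time Optimization by Extremum-Seeking Control}. Wiley, 2003.

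\bibitem{TNM} Y. Tan, D. Ne\v{s}i\'c, and I. Mareels, ``On non-local stability properties of extremum seeking control,'' \emph{Automatica}, vol.~42, pp.~889--903, 2006.

\bibitem{MMN} N. Mimmo, L. Marconi, and G. Notarstefano, ``Uniform quasi-convex optimisation via extremum seeking,'' arXiv:2204.00580, 2022.

\bibitem{ZF} Y. Zhu and E. Fridman, ``Extremum seeking via a time-delay approach to averaging,'' \emph{Automatica}, vol.~135, 109965, 2022.

\bibitem{PZFW} G. Pan, Y. Zhu, E. Fridman, and Z. Wu, ``Extremum seeking of general nonlinear static maps: A time-delay approach,'' \emph{Automatica}, vol.~166, 111710, 2024.

\bibitem{Tab} P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, pp.~1680--1685, 2007.

\bibitem{HJT} W. P. M. H. Heemels, K. H. Johansson, and P. Tabuada, ``An introduction to event-triggered and self-triggered control,'' in \emph{IEEE Conf. Decision and Control}, 2012, pp.~3270--3285.

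\bibitem{ROHDK} V. H. P. Rodrigues, T. R. Oliveira, L. Hsu, M. Diagne, and M. Krsti\'c, ``Event-triggered and periodic event-triggered extremum seeking control,'' \emph{Automatica}, vol.~174, 112161, 2025.

\bibitem{ROKT} V. H. P. Rodrigues, T. R. Oliveira, M. Krsti\'c, and P. Tabuada, ``Event-triggered Newton extremum seeking for multivariable optimization,'' arXiv:2601.14416, 2026.

\bibitem{ROKA} V. H. P. Rodrigues, T. R. Oliveira, M. Krsti\'c, and F. Allg\"ower, ``Event-triggered discrete-time multivariable extremum seeking systems,'' arXiv:2607.25223, 2026.

\bibitem{Luo} R. Luo, P. H. S. Coutinho, V. H. P. Rodrigues, T. R. Oliveira, and M. Krsti\'c, ``Towards co-designed event-triggered extremum seeking,'' arXiv:2608.10246, 2026.

\bibitem{AP} M. Abdelgalil and J. I. Poveda, ``On event-triggered extremum seeking via standard and Lie-bracket averaging: A hybrid dynamical systems approach,'' arXiv:2512.09113, 2025.

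\bibitem{Src} V. H. P. Rodrigues, T. R. Oliveira, M. Krsti\'c, and Z.-P. Jiang, ``Small-gain analysis of robust event-triggered extremum seeking for scalar maps,'' arXiv:2611.25161, 2026.

\bibitem{Multi} V. H. P. Rodrigues, T. R. Oliveira, M. Krsti\'c, and Z.-P. Jiang, ``Robust event-triggered extremum seeking: A small gain paradigm,'' arXiv:2612.06890, 2026.

\bibitem{LJ} T. Liu and Z.-P. Jiang, ``A small-gain approach to robust event-triggered control of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~60, pp.~2072--2085, 2015.

\bibitem{KB} E. Kofman and J. H. Braslavsky, ``Level crossing sampling in feedback stabilization under data-rate constraints,'' in \emph{IEEE Conf. Decision and Control}, 2006.

\bibitem{TC} P. Tallapragada and N. Chopra, ``On co-design of event trigger and quantizer for emulation based control,'' in \emph{American Control Conf.}, 2012.

\bibitem{Vis} A. Visintin, \emph{Differential Models of Hysteresis}. Springer, 1994.

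\bibitem{ZS} G. Zames and N. A. Shneydor, ``Dither in nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~21, pp.~660--667, 1976.

\bibitem{Zyg} A. Zygmund, \emph{Trigonometric Series}, vol.~II, ch.~X. Cambridge University Press, 1959.

\bibitem{BT} A. Beck and L. Tetruashvili, ``On the convergence of block coordinate descent type methods,'' \emph{SIAM J. Optim.}, vol.~23, pp.~2037--2060, 2013.

\end{thebibliography}

\end{document}
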